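# A Planar Proof of the Square-Root Law for Tensor Product Representations

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*Smolensky's saturation theorem concerns strings whose positions are represented by independent, uniformly random unit vectors in $N$ dimensions. It says that the expected magnitude of the intrusion of one position into another falls as $N^{-1/2}$, so that about $N^{1/2}$ bindings can be stored before the summed intrusions match the signal. A short proof is given for all $N \ge 2$, including the asymptotic constant. The expected intrusion is squared, and the square is computed in a plane. No volumes of spheres, Gaussian variables or Gamma functions are used. The theorem's qualitative claim, graceful saturation, needs a hypothesis on the fillers. For distinct nonzero filler vectors, it holds if they include a line segment. For countable alphabets it almost surely fails as literally defined, but an approximate form holds for every alphabet with at least two letters.*

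## 1. Introduction

A network of fixed size that stores ever longer strings must at some point begin to confuse them. In the tensor product representation of Smolensky [6], each letter is bound to a vector standing for its position, and the bindings are added. An attempt to read out one letter then returns a little of all the others as well. How large this interference is determines how much the network can hold.

Smolensky answers the question for random position vectors in [6, Theorem 3.5]. His paper does not single out a main theorem. I take this one, because it supports the paper's claim about unbounded structures in a fixed network, and because it alone requires an analytic estimate. The results on unbinding that precede it are one-line consequences of bilinearity, and they are rederived in Section 2.2.

### 1.1. The saturation theorem

Let the position vectors be independent and uniform on the unit sphere in $\mathbb R^N$, with $N\ge2$. The theorem makes three claims:

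(1) the expected magnitude EI of a single intrusion is of order $N^{-1/2}$;[^1]

(2) the string length at which the expected total magnitude of the intrusions equals the weight of the correct letter is of order $N^{1/2}$;

(3) the representation saturates gracefully.

The results of this paper are as follows.

- Claims (1) and (2), with their asymptotic constants, follow from one identity for $\mathrm{EI}^2$ (Section 3.1).
- The closed formula for EI in [6], obtained there by an approximation, is a true upper bound in every dimension $N\ge2$ (Section 3.2).
- Claim (3) cannot be proved exactly as stated, since it is almost surely false for a countable alphabet with distinct nonzero filler vectors. It holds when the filler vectors include a line segment, and an approximate form holds for any alphabet of two or more letters (Section 3.3).

[^1]: In my copy of [6] the statement shows the exponent $1/2$ here. The proof there makes clear that $-1/2$ is intended.

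### 1.2. The sense in which the proof is simpler

A probabilist may object that (1) already has a short proof, by normalizing a Gaussian vector. That is the simplest earlier proof I know, and it is recalled in Section 2.3. For a reader who takes the Gaussian facts for granted and wants only the order of magnitude, it is as short as the proof given here.

The difference lies in what has to be established. To reach the constant, the Gaussian proof needs three things: the value of the Gaussian integral, the independence of the length and direction of a Gaussian vector in $N$ dimensions, and an asymptotically sharp estimate of its mean length. The first of these is customarily proved by squaring the integral and passing to polar coordinates in a plane.

The proof below applies that one step directly to EI, and the other two become unnecessary. Its only integral is the average of $|\cos\psi|$. The upper bound, the lower bound and the limit are all read from the same identity.

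### 1.3. Outline of the paper

Section 2 gives the definitions and reviews earlier estimates. Section 3 contains the proofs, which rely on no cited result. Section 4 states the limitations and concludes.

## 2. Representation and Intrusion: Definitions and Previous Estimates

The notions in this section are those of [6], specialized to strings.

### 2.1. Tensor product representation of strings

Let $A$ be an alphabet with at least two letters, called *fillers*. Each filler $f$ is assigned a vector $\mathbf f$ in a Euclidean space $V_F$. Throughout, these vectors are distinct and nonzero. Each position $i=1,2,\ldots$, called a *role*, is assigned a unit vector $\mathbf r_i\in\mathbb R^N$, where $N\ge2$.

**Definition 2.1.** The *tensor product representation* of a string is

$$\Psi(f_1\cdots f_n)=\sum_{i=1}^n\mathbf f_i\otimes\mathbf r_i .$$

Here $\mathbf f\otimes\mathbf r$ is the array of all products of a component of $\mathbf f$ and a component of $\mathbf r$. Its Euclidean norm is $\|\mathbf f\|\,\|\mathbf r\|$. The roles are *random* if the $\mathbf r_i$ are independent and uniformly distributed on the unit sphere.

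**Definition 2.2.** $\Psi$ is *faithful* on a set of strings if it is one-to-one and nowhere zero on that set. It *saturates* if, for all sufficiently large $n$, it is not faithful on the strings of length $n$. It has *unbounded sensitivity* if changing any one letter of a string, however long, changes the representation. It has *graceful saturation* if it saturates and has unbounded sensitivity.

### 2.2. Unbinding and intrusion

Let $\mathbf s=\Psi(f_1\cdots f_n)$. Contracting its role index with a vector $\mathbf x$ gives

$$\mathbf s\cdot\mathbf x=\sum_j(\mathbf r_j\cdot\mathbf x)\,\mathbf f_j .$$

If $\mathbf r_1,\ldots,\mathbf r_n$ are linearly independent, we can solve $\mathbf r_j\cdot\mathbf x=\delta_{ij}$ and recover $\mathbf f_i$ exactly. In any case we can take $\mathbf x=\mathbf r_i$ and obtain

$$\mathbf s\cdot\mathbf r_i=\mathbf f_i+\sum_{j\ne i}(\mathbf r_j\cdot\mathbf r_i)\,\mathbf f_j .$$

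These are Smolensky's two unbinding procedures. In the second, the correct filler has weight 1.

**Definition 2.3.** For $j\ne i$, the *intrusion* of role $j$ into role $i$ is $\mathbf r_j\cdot\mathbf r_i$. For random roles, put

$$\mathrm{EI}=\mathbb E\,|\mathbf r_j\cdot\mathbf r_i| .$$

By linearity of expectation, the magnitudes of the intrusions into one role have expected total $(n-1)\mathrm{EI}$. The *capacity* is the real value of $n$ at which this total equals 1:

$$n^*=1+1/\mathrm{EI}.$$

### 2.3. Previous estimates of the intrusion

The size of EI is classical, and only the derivation in Section 3 is offered as new. Earlier derivations fall into three groups.

*Integration over the sphere.* Smolensky expresses EI through a ratio of volumes of spheres. He replaces that ratio by the geometric mean of two successive ratios, which leads to the approximation $\sqrt{2/(\pi(N-1))}$. The exact value is $\Gamma(N/2)/(\sqrt\pi\,\Gamma((N+1)/2))$; see, e.g., [2, Lemma A.1]. Wallis's inequalities or Stirling's formula then give its rate of decay.

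*Gaussian normalization.* A standard Gaussian vector $\mathbf g$ in $\mathbb R^N$ has a uniform direction independent of its length, so

$$\mathrm{EI}\cdot\mathbb E\|\mathbf g\|=\mathbb E|g_1|=\sqrt{2/\pi}.$$

(For the general method, see [5].) Jensen's inequality gives $\mathbb E\|\mathbf g\|\le\sqrt N$, and hence a lower bound on EI. An upper bound with the same constant needs a further estimate, such as a bound on the variance of $\|\mathbf g\|^2$.

*Moment comparison.* An intrusion has second moment $1/N$ and fourth moment $3/(N(N+2))$. Hölder's inequality then gives $(3N)^{-1/2}\le\mathrm{EI}\le N^{-1/2}$, but not the asymptotic constant.

The error made in decoding a representation by inexact unbinding is a related but different question, studied by Haley and Smolensky [3].

## 3. Random Role Vectors: Properties

Two consequences of rotational symmetry will be used. First, the squared coordinates of a uniform unit vector in any orthonormal basis have equal means and sum to 1, so each has mean $1/N$. Second, the projection of such a vector onto a fixed plane has a uniform polar angle, independent of its length, because rotating that plane leaves the distribution unchanged.

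### 3.1. The square-root law

**Theorem 3.1.** *For random roles in dimension $N\ge2$,*

$$\frac2\pi\;\le\;N\,\mathrm{EI}^2\;\le\;\min\Big\{1,\ \frac2\pi+\frac1{\sqrt N}\Big\}.$$

*Consequently $1+\sqrt N\le n^*\le1+\sqrt{\pi N/2}$, and as $N\to\infty$,*

$$\mathrm{EI}\sim\sqrt{\frac2{\pi N}},\qquad n^*\sim\sqrt{\frac{\pi N}2}.$$

The theorem will be read off from the following identity.

**Lemma 3.2.** *Let $\mathbf v,\mathbf w$ be uniform unit vectors in $\mathbb R^N$, $N\ge2$, and let $\psi$ be a uniform angle, all three independent. Then*

$$N\,\mathrm{EI}^2=\mathbb E\max\big\{|\cos\psi|,\ |\mathbf v\cdot\mathbf w|\big\}.$$

**Proof of Lemma 3.2.** Take a further independent uniform unit vector $\mathbf u$. We average $|(\mathbf u\cdot\mathbf v)(\mathbf u\cdot\mathbf w)|$ in two orders.

First fix $\mathbf u$. The two factors are then independent, and by symmetry each has expected magnitude EI. So the average is $\mathrm{EI}^2$.

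Now fix $\mathbf v$ and $\mathbf w$ instead. Choose a plane containing them, with polar coordinates in which they lie at angles $\pm\phi/2$, so that $\cos\phi=\mathbf v\cdot\mathbf w$. If $\mathbf u$ projects to the point $(\rho,\theta)$, then

$$(\mathbf u\cdot\mathbf v)(\mathbf u\cdot\mathbf w)=\rho^2\cos(\theta-\tfrac\phi2)\cos(\theta+\tfrac\phi2)=\tfrac12\rho^2\,(\cos2\theta+\mathbf v\cdot\mathbf w).$$

Here $\mathbb E\rho^2=2/N$, and $2\theta$ is a uniform angle independent of $\rho$. Taking magnitudes and averaging over $\mathbf u$, and then over $\mathbf v$ and $\mathbf w$, gives

$$\mathrm{EI}^2=\frac1N\,\mathbb E\,|\cos\psi+\mathbf v\cdot\mathbf w| .$$

Finally, $\cos\psi$ and $-\cos\psi$ have the same distribution, and $\tfrac12(|x+y|+|-x+y|)=\max\{|x|,|y|\}$. □

**Proof of Theorem 3.1.** The maximum in the lemma is at least $|\cos\psi|$, whose mean is $2/\pi$. It is at most 1, which gives $\mathrm{EI}\le N^{-1/2}$. It is also at most the sum of its two arguments, whose mean is $2/\pi+\mathrm{EI}\le2/\pi+N^{-1/2}$. The remaining statements follow from these bounds and $n^*=1+1/\mathrm{EI}$. □

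This completes the proof of claims (1) and (2).

As a check, take $N=3$. By Archimedes' theorem $|\mathbf v\cdot\mathbf w|$ is uniform on $[0,1]$, so the left side of the lemma is $3/4$. The right side is $\mathbb E(1+\cos^2\psi)/2$, which is also $3/4$.

### 3.2. The closed-form estimate

The same identity shows how accurate the approximation in [6] is.

**Corollary 3.3.** *For random roles in dimension $N\ge2$,*

$$\sqrt{\frac2{\pi N}}\;\le\;\mathrm{EI}\;\le\;\sqrt{\frac2{\pi(N-1)}} .$$

**Proof.** The lower bound is part of Theorem 3.1. For the upper bound, let $U$ be uniform on $[0,1]$. Then $|\cos\psi|$ is distributed as $\cos(\pi U/2)$, which is at least $1-U$ by concavity. Write $x_+=\max\{x,0\}$. For fixed $y\in[0,1]$,

$$\mathbb E\max\{|\cos\psi|,y\}=\frac2\pi+\mathbb E\,(y-|\cos\psi|)_+\le\frac2\pi+\mathbb E\,(y-1+U)_+=\frac2\pi+\frac{y^2}2 .$$

Put $y=|\mathbf v\cdot\mathbf w|$, which has mean square $1/N$. Lemma 3.2 gives

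$$N\,\mathrm{EI}^2\le\frac2\pi+\frac1{2N}\le\frac2\pi+\frac2{\pi(N-1)}=\frac{2N}{\pi(N-1)} .\qquad\square$$

Thus Smolensky's value $1+\sqrt{\pi(N-1)/2}$ for the capacity is a true lower bound. It falls short of $n^*$ by at most $\sqrt{\pi/2}\,(\sqrt N-\sqrt{N-1})$, which is less than one binding.

### 3.3. Graceful saturation

Large intrusions show that one method of reading a string fails. They do not show that two strings share a representation, which is what Definition 2.2 requires. The proof in [6] treats only the intrusions. Whether claim (3) holds turns out to depend on the fillers.

**Theorem 3.4.** *Let $N\ge2$, and let there be at least two fillers, with distinct nonzero vectors. For every choice of unit role vectors:*

(a) *$\Psi$ has unbounded sensitivity.*

(b) *If the filler vectors include a line segment of positive length, then $\Psi$ is not faithful on the strings of any length $n>N$. Hence it has graceful saturation.*

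(c) *For every $\varepsilon>0$ and all sufficiently large $n$, two distinct strings of length $n$ have representations less than $\varepsilon$ apart.*

*For random roles:*

(d) *If the alphabet is finite or countably infinite, then almost surely $\Psi$ is faithful on the set of all nonempty strings, and so does not saturate.*

**Proof.** (a) Replacing the letter $a$ by a different letter $b$ in position $i$ adds $(\mathbf b-\mathbf a)\otimes\mathbf r_i$. This has norm $\|\mathbf b-\mathbf a\|>0$, whatever the length of the string.

(b) Write the segment as $\{\mathbf f+t\mathbf d:|t|\le1\}$, with $\mathbf d\ne\mathbf 0$. Since $n>N$, there is a nontrivial relation $\sum_{i=1}^n c_i\mathbf r_i=\mathbf 0$, which we scale so that every $|c_i|\le1$. The string with filler vectors $\mathbf f+c_i\mathbf d$ differs from the string with all filler vectors equal to $\mathbf f$. Their representations differ by $\mathbf d\otimes\sum_i c_i\mathbf r_i=\mathbf 0$.

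(c) Fix distinct letters $a$ and $b$. The sphere is compact, so there are $i<j$ with $\|\mathbf r_i-\mathbf r_j\|<\varepsilon/\|\mathbf a-\mathbf b\|$. For $n\ge j$, take a string of length $n$ with $a$ in position $i$ and $b$ in position $j$. Exchanging these two letters changes its representation by $(\mathbf b-\mathbf a)\otimes(\mathbf r_i-\mathbf r_j)$, whose norm is less than $\varepsilon$.

(d) Fix two distinct strings, one of which may be empty, and pad the shorter with zero vectors. Because filler vectors are distinct and nonzero, the representations differ by a finite sum $\sum_i\mathbf d_i\otimes\mathbf r_i$ with some $\mathbf d_k\ne\mathbf 0$. Given the other role vectors, at most one value of $\mathbf r_k$ makes this sum vanish. Since $N\ge2$, that value has probability zero. There are only countably many pairs of strings, so almost surely no pair has equal representations. In particular, no nonempty string shares the representation $\mathbf 0$ of the empty string. □

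Part (b) covers the continuum of filler patterns contemplated in [6, Section 2.4]. For a finite alphabet, part (d) shows that exact real activities distinguish all strings, while part (c) shows that no fixed margin separates them.

## 4. Conclusion

The results have three limitations. The identity in Lemma 3.2 depends on rotational symmetry, so it does not cover other distributions of role vectors. The capacity $n^*$ is the conservative one of [6], which adds the magnitudes of intrusions and ignores cancellation between them. Exact saturation has not been decided for uncountable sets of filler vectors that contain no segment, although parts (a) and (c) of Theorem 3.4 still apply to them.

In summary, both quantitative claims of the saturation theorem hold for random roles in every dimension $N\ge2$, and they follow, with their asymptotic constants, from averaging one product of two intrusions in two orders. The qualitative claim needs a hypothesis on the fillers. A line segment of filler vectors suffices, and a countable alphabet almost surely does not.

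ACKNOWLEDGEMENT

The framework and the theorem are Smolensky's [6]. Squaring an integral in order to use polar coordinates is the classical device, usually attributed to Poisson, for evaluating the Gaussian integral. The average of $|(\mathbf u\cdot\mathbf v)(\mathbf u\cdot\mathbf w)|$ for *fixed* $\mathbf v$ and $\mathbf w$ is also known, and its reduction to a plane is standard. The Gaussian version goes back to Nabeya [4], and a calculation on the sphere in three dimensions appears in [1, Appendix B.2]. The formula for the maximum of two magnitudes is familiar.

What is added here is to leave that average unevaluated and let $\mathbf v$ and $\mathbf w$ be random, so that it becomes an identity from which EI can be estimated. I have not found this derivation in the literature, though an argument so elementary may have been noticed before.
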